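# BOUNDS FOR DINES'S ELIMINATION IN THE BEST ORDER ON BANDED SYSTEMS OF INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## TABLE OF CONTENTS

1. Introduction
2. Preliminary theorems on projections
3. Upper bounds
4. A chain of inequalities
5. Lower bounds involving only first differences
6. A lower bound involving second differences
7. A lower bound involving third differences

List of references

**1. Introduction.** Karush [6, Theorem 3:3] proved that a minimum under inequality constraints has multipliers of the proper sign if the matrix $A$ of gradients of the active constraints has a *strict solution*, that is, a vector $x$ with $Ax>0$. To test this hypothesis he recommended the method of Dines [3], now usually called Fourier–Motzkin elimination. His account allows the columns to be eliminated in any order. We ask how far the test can be improved by choosing the best order and discarding every superfluous row, when each constraint involves only a few consecutive variables.

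To eliminate a column one keeps the rows which vanish in it and forms, from each two rows of opposite sign in it, a positive combination which vanishes there. The column is then dropped. The matrices so obtained are the *I-minors* of $A$. The test stops on reaching an I-minor with a column that is entirely positive or entirely negative. The greatest number of columns in such a minor is the *I-rank*, which is zero if there is no such minor.

Let $A$ have $n$ columns and a strict solution. For a set $S$ of columns let $C_S$ be the projection of the cone $Ax\ge0$ on the coordinates in $S$, and let $\rho(S)$ be its number of facets. An I-minor with columns $S$, reached in the course of the test, defines $C_S$. It can be pruned to $\rho(S)$ rows, and no equivalent system has fewer. For an order of elimination let $S_k$ be the set of columns left after $k$ steps, and put

$$E(A)=\min_{\text{orders}}\ \max_{0\le k<n}\rho(S_k).$$

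We say that $A$ has *width* $w$ if the non-zero entries of each row lie within $w$ consecutive columns. Let $E_w(m,n)$ be the greatest value of $E(A)$ among matrices of width $w$ with $n$ columns, at most $m$ rows, and a strict solution.

THEOREM 1:1. *Let $n\ge6$ and $m\ge14n$. Then $E_w(m,n)\le m$ for $w\le3$. For greater widths the following bounds hold.*

| Width | Lower bound for $E_w(m,n)$ | Upper bound for $E_w(m,n)$ |
|---|---|---|
| $4$ | $2^{\lfloor n/2\rfloor-4}\,m$ | $2^{\lfloor n/2\rfloor-1}\,m$ |
| $5$ | $\frac14(m/2n)^{\lceil n/4\rceil}$ | $16(44m/n)^{\lceil n/4\rceil}$ |
| $6$ | $(m/n^4)^{\lfloor n/2\rfloor-2}$ | $4(44m/n)^{\lfloor (n-1)/2\rfloor}$ |
| $\ge7$ | $(m/2n)^{\lfloor (n-1)/2\rfloor}$ | $4(44m/n)^{\lfloor (n-1)/2\rfloor}$ |

*The lower bounds are furnished by matrices of I-rank one, for which the test cannot stop until a single column remains.*

Thus $14n$ constraints, each in four consecutive variables, can force exponentially many indispensable rows in every order. For fixed $n$ the exponent of $m$ is $1$ at width four, $\lceil n/4\rceil$ at width five, and $\lfloor(n-1)/2\rfloor$ from width seven on. The last is also the exponent for arbitrary matrices in the worst order. At width six our two exponents differ by one or two. The theorem counts rows and does not estimate the size of their entries. It concerns elimination only, since the existence of a strict solution can also be decided by linear programming.

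The closest earlier results treat one prescribed projection. Exponentially large plane projections were found by Murty [9] and Goldfarb [5], the latter with three consecutive variables in each inhomogeneous inequality. Amenta and Ziegler [1] showed that a $d$-polytope with $m$ facets can have a plane projection with on the order of $m^{\lfloor d/2\rfloor}$ vertices, for fixed $d$. Gärtner, Helbling, Ota and Takahashi [4] obtained an exponential projection, in a suitably chosen direction, with two variables in each inequality. For dense matrices a change of coordinates turns such an example into one for every order, but in general it destroys the band. Schrijver [10, §12.2] gives a sparse example which is symmetric in the variables; it is not banded, and the rows are counted without pruning. Pruning and the choice of order are studied together by Khanna [7]. I know of no earlier bounds like those above for banded matrices in the best order.

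Section 2 contains the lemmas by which several examples are joined within one band, and Section 3 proves the upper bounds. Section 4 gives a version of the constructions of [5] and [1] suited to our purpose. Its repeated folding is also the idea behind [2] and the approximation of $t^2$ in [11]. Sections 5, 6 and 7 prove the lower bounds. We take two results from the literature. The first is Dines's theorem [3], quoted in [6, Theorem 2:4].

THEOREM 1:2. *A real matrix has a strict solution exactly when its I-rank is positive.*

The second is a weak form of McMullen's upper bound theorem [8].

THEOREM 1:3. *A polytope of dimension $D$ with at most $m$ facets has at most $2^{D+1}\sum_{i\le D/2}\binom mi$ non-empty faces.*

**2. Preliminary theorems on projections.** We begin with three estimates.

LEMMA 2:1. *Let $K$ be a cone in $\mathbb R^d$ which has interior points and is defined by at most $N$ linear inequalities. Let $K'$ be a coordinate projection of $K$.*

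(i) *If $\dim K'\le2$, then $K'$ has at most $\min(N,2)$ facets.*

(ii) *If $d=4$ and $\dim K'=3$, then $K'$ has at most $2N$ facets.*

(iii) *If $d\le2h+2$ for an integer $h$ with $1\le h\le N$, then $K'$ has at most $4(4eN/h)^h$ facets.*

A cone of dimension at most two has at most two facets, and a half-space projects onto a half-space or a whole space. This gives (i), and also (ii) when $K'$ contains a line. In the remaining case of (ii), $K'$ has as many facets as extreme rays. Each of these is the image of an extreme ray of $K$ modulo its lineality space. That quotient is a cone over a polytope of dimension at most three, which has at most $2N$ vertices by Euler's formula.

For (iii), the inverse images of the facets of $K'$ are distinct proper faces of $K$. Modulo its lineality space, $K$ is a cone over a polytope of dimension at most $2h+1$. We apply Theorem 1:3 and the inequality $\sum_{i\le h}\binom Ni\le(eN/h)^h$.

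Now let $P$ be the polyhedron defined by an inhomogeneous system $Bu\ge g$, and let $\pi$ be a pair of affine functions of $u$. A vertex of the polygon $\pi(P)$ will be called a *firm vertex* of the pair if its inverse image in $P$ is bounded. The polygon itself may be unbounded.

LEMMA 2:2. *Suppose that $Bu>g$ is solvable and that $\pi$ has $\nu$ firm vertices. There is a bounded set $W$ with the following property. For all data $B',g',\pi'$ sufficiently near $B,g,\pi$, the system $B'u>g'$ is solvable, and $\pi'(P')$ has $\nu$ distinct vertices which are images of points of $P'\cap W$.*

Let $p$ be one of the firm vertices, and let $\ell$ be a linear function whose minimum on $\pi(P)$ is attained only at $p$. Let $W_p$ be a compact neighborhood of $P\cap\pi^{-1}(p)$. We take these neighborhoods so small that the sets $\pi(W_p)$ are disjoint.

For some $\gamma>0$ we have $\ell\pi\ge\ell(p)+2\gamma$ on $P\cap\partial W_p$. The solutions of $Bu>g$ are dense in $P$, so one of them, $u^0$, is interior to $W_p$ and has $\ell\pi(u^0)<\ell(p)+\gamma$. For nearby data $B'u^0>g'$, and by compactness $\ell\pi'>\ell\pi'(u^0)$ on $P'\cap\partial W_p$. By convexity every point of $P'$ at which $\ell\pi'\le\ell\pi'(u^0)$ lies in $W_p$.

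Hence $\ell$ attains its minimum over $\pi'(P')$ on a bounded face contained in $\pi'(P'\cap W_p)$. This face has a vertex. The sets $\pi'(W_p)$ remain disjoint, and we may take their defining neighborhoods together as $W=\bigcup W_p$.

We return to homogeneous systems. For columns $a<b<c$ consider the polygon

$$\Pi=\{(x_a,x_c): Ax\ge0,\ x_b=1\}.$$

Solutions $x$ with $x_b=1$ whose images are distinct vertices of $\Pi$ will be called *witnesses*. Write $\mathbf 1=(1,\dots,1)$. A family of matrices $A(\varepsilon)$, defined for small $\varepsilon>0$, *carries $\nu$ on* $(a,b,c)$ if

- each $A(\varepsilon)$ has a strict solution;
- $A(\varepsilon)$ tends to a matrix $A(0)$ as $\varepsilon\to0$;
- $A(\varepsilon)$ has $\nu$ witnesses for $(a,b,c)$, all tending to $\mathbf 1$.

Products and quotients of vectors in the next lemma are taken by components.

LEMMA 2:3. *Let $A^1(\varepsilon),\dots,A^N(\varepsilon)$ be families, each carrying a positive number on some triple. Let $\xi^1,\dots,\xi^N$ be positive vectors such that*

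$$A^s(0)(\xi^t/\xi^s)>0\qquad(s\ne t).\tag{1}$$

*Then for small $\varepsilon$ the matrix of the system*

$$A^s(\varepsilon)(x/\xi^s)\ge0\quad(s=1,\dots,N),\qquad x\ge0\tag{2}$$

*has I-rank one. It has $\rho(\{a,b,c\})\ge\nu$ whenever one of the families carries $\nu$ on $(a,b,c)$.*

If $x$ is a witness for the family $A^t$, then $\xi^tx$ satisfies the $t$-th group of inequalities (2). It tends to $\xi^t$, so by (1) it satisfies all the others strictly when $\varepsilon$ is small. Moving it slightly toward a strict solution of the $t$-th group gives a strict solution of (2).

The polygon of (2) lies in that of the $t$-th group, and a vertex of the larger polygon which belongs to the smaller is a vertex of the smaller. The points $\xi^tx/\xi^t_b$ are therefore witnesses for (2). They give $\nu$ extreme rays of $C_{\{a,b,c\}}$. This cone is pointed and three-dimensional, so it has at least $\nu$ facets.

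Finally, if a system defining $C_S$ has a column of one strict sign, then a coordinate vector or its negative is interior to $C_S$. Since $C_S$ lies in the non-negative orthant, this requires $|S|=1$. By Theorem 1:2 the I-rank is one.

Our families will all be obtained by *homogenizing* a strictly solvable system $Bu\ge g$ in $n-1$ unknowns. We replace the $u_j$ by linear forms in $x$, depending on $\varepsilon$, which make a basis of the forms vanishing at $\mathbf 1$. We then multiply the constant term of each inequality by one of the $x_j$ occurring in it.

On a hyperplane $x_b=1$ the $u_j$ are coordinates, and each $x_j-1$ is a linear form in $u$. In every application the coefficients of these forms will tend to zero with $\varepsilon$. The homogenized system, restricted to the hyperplane, then tends to $Bu\ge g$, and bounded sets of $u$ shrink to the point $x=\mathbf 1$. Multiplication of the rows by a power of $\varepsilon$ will make the matrix converge. Lemma 2:2 therefore gives this criterion.

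(H) *The family carries $\nu$ on $(a,b,c)$ if, for small $\varepsilon$, some invertible affine image of $(x_a,x_c)$, expressed in $u$ on $x_b=1$, is sufficiently near a fixed pair having $\nu$ firm vertices for $Bu\ge g$.*

**3. Upper bounds.** For widths four and five the saving comes from eliminating from both ends.

THEOREM 3:1. *The upper bounds of Theorem 1:1 hold.*

The rows with a non-zero entry in the first column involve only the first $w$ columns. To eliminate that column we replace these rows by the facet inequalities of the projection of the cone they define. The width does not increase. By Lemma 2:1, the number of rows does not increase if $w\le3$, and is at most doubled if $w=4$. The same holds for the last column. This settles $w\le3$.

For $w=4$ or $5$, reserve $w-1$ consecutive middle columns, leaving at most $\lceil(n-w+1)/2\rceil$ columns on each side. No row meets both sides. The rows therefore fall into two systems which have only the middle columns in common. We eliminate the other columns from the outside inward. As long as $S$ contains the middle columns, $C_S$ is defined by the projections of the two systems taken separately.

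If $w=4$, each system undergoes at most $\lceil(n-3)/2\rceil=\lfloor n/2\rfloor-1$ doublings. Three columns then remain, and all later projections have at most two facets.

If $w=5$, put $h=\lceil n/4\rceil$. Each system has at most $\lceil n/2\rceil+2\le2h+2$ columns. Since $4e/h\le44/n$, Lemma 2:1 (iii) gives $\rho(S)\le8(44m/n)^h$ down to the point where four columns remain. The next step at most doubles this number, and later steps leave at most two rows.

For any width and any order we apply Lemma 2:1 (iii) to the whole cone, with $h=\lfloor(n-1)/2\rfloor\ge n/4$. This completes the proof.

**4. A chain of inequalities.** Let $q_1,\dots,q_k\ge2$ be integers, and put $Q_0=1$, $Q_l=q_1\cdots q_l$. For $0\le\tau\le1$ let $\sigma_l(\tau)$ be the distance from $q_l\tau$ to the nearest even integer. The intervals $[p/q_l,(p+1)/q_l]$, $0\le p<q_l$, are the *laps* of $\sigma_l$. Each is mapped affinely onto $[0,1]$ with slope $\pm q_l$.

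Our unknowns are the *states* $(t_l,r_l)$, $1\le l\le k$. We fix $(t_0,r_0)=(\frac12,\frac14)$ and write

$$\Lambda_l(\tau)=r_l-2\tau t_l+\tau^2,\qquad D_l(\tau)=q_l^2\Lambda_l(\tau)-\Lambda_{l-1}(\sigma_l(\tau)).$$

*Stage $l$* of the chain consists of the linear inequalities

$$D_l(p/q_l)\ge0\qquad(p=0,1,\dots,q_l).\tag{3}$$

On each lap the terms in $\tau^2$ cancel, so $D_l$ is affine there. Hence (3) implies

$$q_l^2\Lambda_l(\tau)\ge\Lambda_{l-1}(\sigma_l(\tau))\qquad(0\le\tau\le1).\tag{4}$$

Suppose that state $l-1$ is $(t,t^2)$ with $0\le t\le1$. Choose any lap, take $t'$ in it with $\sigma_l(t')=t$, and let state $l$ be $(t',t'^2)$. Then

$$D_l(\tau)=q_l^2(\tau-t')^2-(\sigma_l(\tau)-\sigma_l(t'))^2\ge0,$$

with equality on the chosen lap. Solutions built in this way will be called *parabolic*. The *nodes of level $l$* are the midpoints of the $Q_l$ equal parts of $[0,1]$.

LEMMA 4:1. *If $\tau$ is a node of level $l$, then $\Lambda_l(\tau)\ge0$ for every solution of the first $l$ stages. Equality holds for just one such solution. It is parabolic, and its state $l$ is $(\tau,\tau^2)$.*

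This is clear for $l=0$. A node $\tau$ of level $l\ge1$ is interior to a lap, and $\sigma_l(\tau)$ is a node of level $l-1$. The inequality follows by induction from (4). If equality holds, then $\Lambda_{l-1}(\sigma_l(\tau))=0$, which determines the earlier states. Also $D_l(\tau)=0$, so the non-negative affine function $D_l$ vanishes on the whole lap. This determines state $l$. The parabolic extension on that lap does give equality, and the lemma follows.

In particular the pair $(t_k,r_k)$ has $Q_k$ firm vertices. We next arrange for every pair of unknowns to have many.

Let $q$ be a positive multiple of $4$. We use stages of two kinds, the first stage always being long.

- A *long* stage has $q_l=q$. If $l\ge2$ we add the inequality $\Lambda_l(\frac12)\le\Lambda_{l-1}(\frac12)+1$. The stage introduces the two unknowns $\Lambda_l(\frac12)$ and $\Lambda_l(1)$, in that order.
- A *short* stage has $q_l=2$. We replace its middle inequality by the equation $4\Lambda_l(\frac12)=\Lambda_{l-1}(1)$. The stage introduces the one unknown $\Lambda_l(1)$.

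Call the unknowns $u_1,\dots,u_d$ in the order of their introduction. Two values of $\Lambda_l$ determine state $l$, so the $u_i$ are free coordinates on the solution set of the equations. Each state is an affine function of the last two unknowns introduced up to its stage. We obtain a system $Bu\ge g$ in which a short stage involves three consecutive unknowns and a long stage at most four. Parabolic solutions satisfy the added inequalities. They also satisfy the equations, since both laps of a short stage contain $\frac12$.

Put $\nu(i)=Q_l/2$ if $u_i$ was introduced as $\Lambda_l(\frac12)$, and $\nu(i)=Q_l$ if it was introduced as $\Lambda_l(1)$.

LEMMA 4:2. *There is a positive vector $\bar u$ with $B\bar u>0$. For all $i<j$ the pair $(u_i,u_j)$ has at least $\nu(i)$ firm vertices.*

For the first statement we drop all constant terms and choose the states so that $r_l-2\tau t_l=3^{-l}(1+\tau)$ for $l\ge1$. The inequalities of the first stage hold strictly. After division by $3^{-l}$, the equation of a short stage reads $4\cdot\frac32=3\cdot2$, and its inequalities read $4>3$ and $8>3$. In a later long stage the inequalities (3) hold strictly because $q^2>6$, and the added one because $1<3$. The corresponding vector $\bar u$ is positive. Its large multiples solve $Bu>g$.

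For the second statement let $u_i$ be introduced as $\Lambda_l(\alpha)$, and let $u_j$ be introduced at stage $l'\ge l$. If $l'=l$, then $\alpha=\frac12$, and we put $\beta=1$. If $l'>l$, we put $\beta=0$. Every $\sigma$ sends $0$ and $1$ to $0$, and that of a long stage also sends $\frac12$ to $0$. Thus in both cases (4) gives

$$\gamma u_j\ge\Lambda_l(\beta),\qquad\gamma=(Q_{l'}/Q_l)^2.\tag{5}$$

Any parabolic solution of the first $l$ stages extends to a solution with equality in (5). We need only choose at each stage a lap containing the argument at which (4) was used.

There are $\nu(i)$ nodes of level $l$ strictly between $\alpha$ and $\beta$. Let $\tau=\lambda\alpha+(1-\lambda)\beta$ be one of them. Then

$$\lambda u_i+(1-\lambda)\gamma u_j\ \ge\ \Lambda_l(\tau)+\lambda(1-\lambda)(\alpha-\beta)^2\ \ge\ \lambda(1-\lambda)(\alpha-\beta)^2.$$

By Lemma 4:1 and the preceding remark the last value is attained. Wherever it is attained, the first $l$ states are fixed and

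$$(u_i,u_j)=\big((\tau-\alpha)^2,\ (\tau-\beta)^2/\gamma\big).$$

These points are therefore vertices, and they are distinct for distinct $\tau$.

It remains to bound the later states. If state $s-1$ is bounded, with $s\ge2$, then (3) bounds $\Lambda_s(0)$ and $\Lambda_s(1)$ below. Their mean is $\Lambda_s(\frac12)+\frac14$, which is bounded above in a stage of either kind. Hence state $s$ is bounded, and the vertices are firm.

**5. Lower bounds involving only first differences.** We place two copies of the chain in one band, running in opposite directions.

LEMMA 5:1. *Suppose the system of Lemma 4:2 has $n-1$ unknowns, $m'$ inequalities, and width $w-1$. Then there is a matrix of width $w$ and I-rank one, with $2m'+n$ rows and $n$ columns, such that*

$$\rho(\{a,b,c\})\ge\max\{\nu(b-1),\,\nu(n-b)\}\qquad\text{for all }a<b<c.$$

We homogenize by the substitution

$$u_j=\frac{\bar u_j\,(x_{j+1}-x_j)}{\varepsilon M^j},\qquad M>1,$$

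and multiply the rows by $\varepsilon$. This gives a convergent family $A^1(\varepsilon)$ of width $w$. We have

$$x_b-x_a=\varepsilon\sum_{a\le j<b}M^ju_j/\bar u_j,\qquad x_c-x_b=\varepsilon\sum_{b\le j<c}M^ju_j/\bar u_j.$$

After each is divided by its last coefficient, these two forms are independent of $\varepsilon$ and tend to $u_{b-1}$ and $u_{c-1}$ as $M\to\infty$. By Lemma 4:2 and (H), we can fix $M$ so large that $A^1$ carries $\nu(b-1)$ on every triple $(a,b,c)$.

Let $A^2$ be $A^1$ with its columns reversed. It carries $\nu(n-b)$ on $(a,b,c)$. Take $\xi^1=\mathbf 1$ and $\xi^2=(M,M^2,\dots,M^n)$. Then

$$A^1(0)(\xi^2/\xi^1)=(M-1)B\bar u>0.$$

The reversal of $\xi^1/\xi^2$ is a positive multiple of $\xi^2$, so $A^2(0)(\xi^1/\xi^2)>0$ as well. Lemma 2:3 now gives the required matrix.

THEOREM 5:1. *For $n\ge6$ and $m\ge14n$ there is a matrix of width four and I-rank one, with $n$ columns and at most $m$ rows, such that $\rho(S)\ge2^{\lfloor n/2\rfloor-4}m$ for every set $S$ of three columns.*

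Use one long stage followed by $n-3$ short ones. Then $m'=q+2n-5$ and $\nu(i)=2^{i-2}q$. The matrix of Lemma 5:1 has $2q+5n-10$ rows. The greatest multiple $q$ of $4$ for which this is at most $m$ satisfies $q\ge m/4$. One of $b-1$ and $n-b$ is at least $\lfloor n/2\rfloor$, which proves the theorem.

THEOREM 5:2. *For $n\ge6$ and $m\ge14n$ there is a matrix of width five and I-rank one, with $n$ columns and at most $m$ rows, such that $\rho(S)\ge\frac14(m/2n)^{\lceil n/4\rceil}$ for every set $S$ of four columns.*

Use $k=\lfloor(n-1)/2\rfloor$ long stages, followed by one short stage if $n$ is even. Then $m'\le k(q+2)+1$, and $\nu(i)\ge\frac12q^{\lceil i/2\rceil}$ for $i\le n-2$. The matrix of Lemma 5:1 has at most $n(q+3)$ rows. We take for $q$ the greatest multiple of $4$ not exceeding $m/n-3$, so that $q\ge m/2n$.

Let $S=\{s_1<s_2<s_3<s_4\}$. Its last three columns have $\rho\ge\nu(s_3-1)$, and its first three have $\rho\ge\nu(n-s_2)$. The two arguments of $\nu$ have sum at least $n$. One of these triples therefore has $\rho\ge\frac12q^{\lceil n/4\rceil}$. By Lemma 2:1 (ii), $\rho(S)$ is at least half as large, as was to be shown.

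The order does matter for these matrices. Elimination from left to right reaches a triple with $b=n-1$. Lemma 5:1 then gives at least $2^{n-6}m$ rows at width four and $\frac12(m/2n)^{\lfloor(n-1)/2\rfloor}$ rows at width five. Working from both ends roughly halves these exponents, and the two theorems show that no order can do essentially better.

**6. A lower bound involving second differences.** At width six we make a separate family for each triple of columns and then join all the families. Write

$$z_j=x_{j-1}-2x_j+x_{j+1}\qquad(2\le j\le n-1).$$

Together with $x_2-x_1$ these make a basis of the forms vanishing at $\mathbf 1$. The *weight* of a linear combination of the $z_j$ is the sum of its coefficients.

LEMMA 6:1. *Let $n\ge6$, $q\ge2$, and $a<b<c$. There is a family of width six, with at most $(n-2)(q+1)$ rows, which carries $q^{\lfloor n/2\rfloor-2}$ on $(a,b,c)$. Each row of its limit is a combination of the $z_j$ of positive weight.*

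By reversing the columns if necessary we may assume $b\ge4$.

We first rewrite the chain (3), with $k$ stages and every $q_l=q$. Put $s_1=q^2r_1$ and $s_l=q^{2l}r_l-q^{2l-2}r_{l-1}$ for $2\le l\le k$. We also adjoin some further non-negative unknowns $s_l$, $l>k$. The system becomes

$$s_l\ge h_{lp}(t_l,t_{l-1})\quad(l\le k,\ 0\le p\le q),\qquad s_l\ge0\quad(l>k),\tag{6}$$

where the $h_{lp}$ are affine and $t_0$ is constant. It is strictly solvable. We have

$$q^{-2k}\sum_l s_l-2\tau t_k+\tau^2=\Lambda_k(\tau)+q^{-2k}\sum_{l>k}s_l.$$

Hence by Lemma 4:1 the pair $(t_k,\sum s_l)$ has $q^k$ firm vertices.

The part of $\sum s_l$ will be played by

$$T=\frac{x_c-x_b}{c-b}-\frac{x_b-x_a}{b-a}=\sum_jT_jz_j.$$

Here $T_j$ is zero outside the interval $(a,c)$, equals $1$ at $b$, and is affine on $[a,b]$ and on $[b,c]$. In particular $T$ has positive weight. We shall divide it into short pieces of positive weight.

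Among the indices $2,\dots,n-1$, call *links* those of $b-1,b-3,\dots$ which are at least $3$, together with $b+2,b+4,\dots$. Their number is

$$L=\lfloor(b-2)/2\rfloor+\lfloor(n-1-b)/2\rfloor\ge\lfloor n/2\rfloor-2.$$

Call the remaining indices other than $b$ *posts*. If $j$ is a link, then $j-1$ is a post. The first link is $3$ or $4$. For each post $j$ put

$$F_j=\sum_{i<j}T_iz_i+\theta_jz_j.$$

We choose $\theta_j\notin\{0,T_j\}$ so that the weights increase strictly along the sequence consisting of $0$, the $F_j$ in order, and $T$. The successive differences of this sequence are the *pieces*. They have positive weight and sum $T$. The piece between consecutive posts $j<j'$ involves only $z_j,\dots,z_{j'}$, and $j'-j\le3$. The first piece is a multiple of $z_2$, and the last involves only the $z_i$ from the last post onward.

The pieces and the $z_j$ at the links make a basis of the span of all the $z_j$. Indeed their number is $n-2$, and their span contains $T$ and every $F_j$. Since $\theta_j\ne0$, it contains successively $z_2,\dots,z_{b-1}$. Since $\theta_j\ne T_j$, the forms $T-F_j$ show that it contains successively $z_{n-1},\dots,z_{b+1}$. Since $T_b=1$, it contains $z_b$.

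We now assign forms to the unknowns of (6). The form $x_2-x_1$, followed by the $z_j$ at the links in increasing order, is assigned to $t_k,t_{k-1},\dots,t_1$, with one exception. If $b+2$ is a link, then $z_{b-1}$ and $\frac12z_{b+2}$ both stand for the same unknown $t_l$. The former is used in stage $l+1$ and the latter in stage $l$. Thus $k=L$ in the exceptional case, and $k=L+1$ otherwise.

To $s_k$ we assign the piece ending at the post just before the first link. If stage $l<k$ uses the link $j$ for $t_l$, we assign to $s_l$ the piece beginning at the post $j-1$. The unused pieces are assigned to the further unknowns $s_l$, $l>k$. Stage $k$ then involves only $x_1,\dots,x_5$. A stage which uses the link $j$ for $t_l$ involves only $z_{j-1},\dots,z_{j+2}$. Each unused piece also involves at most four consecutive $z_i$. Every inequality is therefore confined to six consecutive columns.

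In the exceptional case we must connect the two forms which stand for $t_l$. We introduce one more piece,

$$\eta_*=\kappa(2z_{b-1}-z_{b+2}),$$

and assign it to a further non-negative unknown $s_*$. We subtract $2\kappa z_{b-1}$ from the piece of stage $l+1$ and add $\kappa z_{b+2}$ to the piece of stage $l$. For small $\kappa>0$ all weights remain positive. The sum of the pieces is still $T$, and the width is still six. The new pieces, together with the $z_j$ at the links other than $b+2$, again make a basis, since they have the same number and the same span as before.

Let $\eta_l$ be the piece assigned to $s_l$. We homogenize (6), using the coordinates

$$t_k=\frac{x_2-x_1}{\varepsilon},\qquad t_l=\frac{z_j}{\varepsilon^2}\quad(l<k),\qquad s_l=\frac{\eta_l}{\varepsilon^3},$$

where $j\ne b+2$ is the link assigned to $t_l$. In the exceptional stage we write, in place of $t_l$,

$$\frac{z_{b+2}}{2\varepsilon^2}=t_l-\frac{\varepsilon}{2\kappa}s_*.$$

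This change vanishes with $\varepsilon$, so the system on $x_b=1$ still tends to (6), and (H) applies.

The form $(x_b-x_a)/(b-a)$ differs from $x_2-x_1$ by a combination of the $z_j$. Hence

$$\left(\frac{x_b-x_a}{(b-a)\varepsilon},\ \frac{T}{\varepsilon^3}\right)\longrightarrow\Big(t_k,\ \sum_l s_l\Big).$$

On $x_b=1$ the left member is an invertible affine image of $(x_a,x_c)$. The family therefore carries $q^k\ge q^{\lfloor n/2\rfloor-2}$ on $(a,b,c)$. After multiplication by $\varepsilon^3$ each row tends to a piece. There are at most $n-2$ pieces, each with at most $q+1$ rows, and the lemma is proved.

THEOREM 6:1. *For $n\ge6$ and $m\ge n^4$ there is a matrix of width six and I-rank one, with $n$ columns and at most $m$ rows, such that $\rho(S)\ge(m/n^4)^{\lfloor n/2\rfloor-2}$ for every set $S$ of three columns.*

Take $q=\lfloor4m/n^4\rfloor\ge m/n^4$, and form the family of Lemma 6:1 for each triple $S$. At the point $x_j=\lambda^j$ a form $\sum c_jz_j$ has the value

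$$(\lambda-1)^2\sum_jc_j\lambda^{j-1}.$$

If the form has positive weight, this is positive for all $\lambda\ne1$ sufficiently near $1$. Only finitely many limiting rows occur. We may therefore choose distinct numbers $\lambda_S$ so near $1$ that the vectors $\xi^S=(\lambda_S,\lambda_S^2,\dots,\lambda_S^n)$ satisfy (1). Lemma 2:3 gives a matrix with the required values of $\rho$. Since $q\ge4$, its number of rows is at most

$$\binom n3(n-2)(q+1)+n\le\frac{n^4(q+1)}6\le m.$$

For $m<n^4$ the lower bound stated for width six in Theorem 1:1 is less than one, and the identity matrix suffices.

**7. A lower bound involving third differences.** With one more column in the band, a single chain serves for all triples and reaches the exponent of the upper bound theorem.

THEOREM 7:1. *For $n\ge6$ and $m\ge14n$ there is a matrix of width seven and I-rank one, with $n$ columns and at most $m$ rows, such that $\rho(S)\ge(m/2n)^{\lfloor(n-1)/2\rfloor}$ for every set $S$ of three columns.*

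Take the chain (3) with $k=\lfloor(n-1)/2\rfloor$ and every $q_l$ equal to the number $q$ of Theorem 5:2. List its unknowns in reverse order of stages,

$$(u_1,u_2,\dots,u_{2k})=(t_k,r_k,\dots,t_1,r_1).$$

If $n$ is even, adjoin an unknown $u_{n-1}$ with $0\le u_{n-1}\le1$. The system has width four. It is strictly solvable, as one sees by choosing $r_1,r_2,\dots$ successively large. By Lemma 4:1 the pair $(u_1,u_2)$ has $q^k$ firm vertices.

With $\Delta x_j=x_{j+1}-x_j$, we homogenize by

$$u_1=\Delta x_1/\varepsilon,\qquad u_2=\Delta^2x_1/\varepsilon,\qquad u_j=\Delta^3x_{j-2}/\varepsilon^2\quad(3\le j\le n-1),$$

and multiply the rows by $\varepsilon^2$. Four consecutive $u_j$ involve at most seven consecutive columns. Summing the differences gives

$$\frac{x_j-x_b}{\varepsilon}\longrightarrow G(j)-G(b),\qquad G(j)=(j-1)u_1+\binom{j-1}{2}u_2.$$

A polynomial of degree at most two which takes the same value at three points is constant. The map from $(u_1,u_2)$ to $\big(G(a)-G(b),\,G(c)-G(b)\big)$ is therefore invertible. By (H) the family carries $q^k$ on every triple. Lemma 2:3, applied to this one family, gives the required matrix, with at most $k(q+1)+2+n\le m$ rows.

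Every order of elimination passes through a set of four columns and a set of three. Theorems 5:1, 5:2, 6:1 and 7:1 therefore give the lower bounds of Theorem 1:1, and with Theorem 3:1 its proof is complete. The exact exponent at width six is left undetermined.

## LIST OF REFERENCES

1. Amenta, N., and Ziegler, G. M., Deformed Products and Maximal Shadows of Polytopes, Contemporary Mathematics, vol. 223 (1999), pp. 57–90.

2. Ben-Tal, A., and Nemirovski, A., On Polyhedral Approximations of the Second-Order Cone, Mathematics of Operations Research, vol. 26 (2001), pp. 193–205.

3. Dines, L. L., Systems of Linear Inequalities, Annals of Mathematics, vol. 20 (1919), pp. 191–199.

4. Gärtner, B., Helbling, C., Ota, Y., and Takahashi, T., Large Shadows from Sparse Inequalities, arXiv:1308.2495 (2013).

5. Goldfarb, D., On the Complexity of the Simplex Method, in Advances in Optimization and Numerical Analysis, Kluwer (1994), pp. 25–38.

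6. Karush, W., Minima of Functions of Several Variables with Inequalities as Side Conditions, Master's dissertation, University of Chicago (1939).

7. Khanna, S., Accelerating Fourier–Motzkin Elimination: Redundancy Removal and the Choice of Variable Elimination Order, arXiv:2609.07960 (2026).

8. McMullen, P., The Maximum Numbers of Faces of a Convex Polytope, Mathematika, vol. 17 (1970), pp. 179–184.

9. Murty, K. G., Computational Complexity of Parametric Linear Programming, Mathematical Programming, vol. 19 (1980), pp. 213–219.

10. Schrijver, A., Theory of Linear and Integer Programming, Wiley (1986).

11. Yarotsky, D., Error Bounds for Approximations with Deep ReLU Networks, Neural Networks, vol. 94 (2017), pp. 103–114.
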